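\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Lt}{\mathcal L}
\newcommand{\Le}{\hat{\mathcal L}}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Rad}{\mathcal R_{\mathcal S}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Generalization Error Bounds for\\ Unfolded Iterative Recovery Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks obtained by unfolding the iterative soft thresholding algorithm, with arbitrary weight-sharing. The generalization bound of Schnoor, Behboodi and Rauhut counts every trainable parameter. We show that the output layer, which often holds most of the parameters, contributes only its width. For learning an orthogonal dictionary in $\R^N$ from $n$ measurements with $L$ layers, this improves the bound from $\sqrt{N^2\log(L)/m}$ to $\sqrt{nN\log(L)/m}$, where $m$ is the sample size. We prove a matching lower bound for $\log N\lesssim n\ll N$ and $N^2\le L\le e^n$. In particular, the logarithm of the depth is necessary. For sparse signals under a restricted isometry condition, empirical risk minimization attains the faster rate $(nN+L)/m$, up to a logarithmic factor and a term that decays exponentially with the depth.
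\end{abstract}

\section{Introduction}

A fixed number of steps of the iterative soft thresholding algorithm (ISTA) defines a neural network, whose matrices, stepsizes and thresholds can be fitted to data \cite{GL}. Such a network can learn a sparsifying dictionary while it learns to reconstruct signals $x\in\R^N$ from $n\ll N$ linear measurements. Since fully sampled training signals are expensive, one would like to know how many of them are needed.

Schnoor, Behboodi and Rauhut \cite{SBR} treat this question for a large family of architectures. Under the usual stepsize condition, their main theorem bounds the generalization error essentially by $\sqrt{(K+L)\log(L)/m}$, for $K$ weights, $L$ layers and $m$ samples. For their principal example, an orthogonal dictionary, it requires $m\gtrsim N^2\log L$, however few measurements are taken. They leave two questions open. Their experiments suggest that $\log L$ cannot be removed, and they conjecture that sparsity and a restricted isometry property lead to better bounds.

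We improve their theorem and address both questions.
\begin{enumerate}
\item The number $K$ can be replaced by the number of parameters on which the \emph{hidden} layers depend. The output layer adds at most its width, with no logarithmic factor (Theorem~\ref{thm:main}). For an orthogonal dictionary, $m\gtrsim nN\log L$ samples suffice. With $n\asymp s\log(eN/s)$ measurements, as needed for sparsity $s$, this is nearly linear in $N$.
\item The new bound is optimal up to a constant, jointly in $n$, $N$, $L$ and $m$, over a wide range (Theorem~\ref{thm:lower}).
\item A faster rate holds when the training error is small (Theorem~\ref{thm:fast}). It confirms the conjecture for networks trained by empirical risk minimization (Corollary~\ref{cor:rip}).
\end{enumerate}
For the upper bounds, we express the Euclidean loss through probabilities of random half-spaces, each of which sees the output matrix only through one vector. For the lower bound, we store $\log L$ bits in each of about $nN$ dictionary entries and make ISTA read them.

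Section~\ref{sec:setup} describes the networks and earlier work. Section~\ref{sec:main} contains the results and examples. Section~\ref{sec:rad} develops the estimate for the output layer, and Section~\ref{sec:proofs} completes the proofs.

\section{Unfolded Thresholding Networks}\label{sec:setup}

\subsection{Motivation: Dictionary learning with a decoder}

Let $A\in\R^{n\times N}$ be known and $y=Ax$. Let $S_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$ act entrywise, and let $\sigma$ be the projection onto the centered Euclidean ball of radius $\Bout$. For fixed $\tau,\lambda>0$, a dictionary $\Phi\in O(N)$ defines the decoder
\begin{equation}\label{eq:dict}
z_0=0,\qquad z_l=S_{\tau\lambda}\big[z_{l-1}+\tau(A\Phi)^\top(y-A\Phi z_{l-1})\big],\qquad h_\Phi(y)=\sigma(\Phi z_L).
\end{equation}
We write $\Hy^L_O=\{h_\Phi:\Phi\in O(N)\}$. As observed in \cite{BRS}, the hidden layers depend only on the $nN$ entries of $A\Phi$. The term $N^2$ in the known bounds comes from the final multiplication by $\Phi$.

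\subsection{The general architecture}

We use the networks of \cite{SBR}, but record the output matrix separately. Given widths $n_0,\dots,n_L\le n_\infty$, put $z_0=0$ and
\begin{equation}\label{eq:net}
z_l=P_lS_{\tau_l\lambda_l}\big[(I-\tau_lB_l(w)^\top B_l(w))z_{l-1}+\tau_lB_l(w)^\top y\big],\qquad h(y)=\sigma(Uz_L).
\end{equation}
The fixed maps $P_l:\R^{n_{l-1}}\to\R^{n_l}$ are $1$-Lipschitz with $P_l(0)=0$. The hidden parameter $w$ lies in a set $\mathcal W\subset\R^{K_0}$. For some norm $\|\cdot\|_*$ on $\R^{K_0}$ and all $w,w'\in\mathcal W$, the matrices $B_l(w)\in\R^{n\times n_{l-1}}$ satisfy
\[
\|w\|_*\le W_\infty,\qquad \|B_l(w)\|\le B_\infty,\qquad \|B_l(w)-B_l(w')\|\le D_\infty\|w-w'\|_*.
\]
This allows any pattern of weight-sharing. The vectors $(\tau_l)$ and $(\lambda_l)$ range over sets $\mathcal T\subset(0,\tau_\infty]^L$ and $\Lambda\subset(0,\lambda_\infty]^L$, which lie in $\ell_\infty$-balls of radii $r_1\le\tau_\infty$ and $r_2\le\lambda_\infty$. Radius zero means that these parameters are not trained.

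The output matrix $U$ ranges over a set $\mathcal U\subset\R^{N\times n_L}$, $\mathcal U\ne\{0\}$, with $\|U\|\le U_\infty$. We measure its size by
\begin{equation}\label{eq:dout}
\dout=\max_{g\in\R^N}\dim\operatorname{span}\{U^\top g:U\in\mathcal U\}\ \le\ \min\{n_L,\ \dim\operatorname{span}\mathcal U\}.
\end{equation}

\subsection{Hypothesis class and risk}

Let $\Hy^L$ be any set of networks \eqref{eq:net} with parameters in $\mathcal W\times\mathcal T\times\Lambda\times\mathcal U$. In particular, $U$ may be tied to $w$, as in \eqref{eq:dict}. The sample $\mathcal S=((x_i,y_i))_{i\le m}$ is drawn i.i.d.\ from a distribution with $\|y\|\le\Bin$ and $\|x\|\le B_x$ almost surely. The loss $\ell(h,x,y)=\|h(y)-x\|$ is then at most $\bar B=B_x+\Bout$. The true risk, the empirical risk and the generalization error are
\[
\Lt(h)=\E\,\ell(h,x,y),\qquad \Le(h)=\frac1m\sum_{i=1}^m\ell(h,x_i,y_i),\qquad \mathrm{GE}(h)=|\Lt(h)-\Le(h)|.
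\]
With independent uniform signs $\varepsilon_i$, the empirical Rademacher complexity of the loss class is
\[
\Rad(\ell\circ\Hy^L)=\E_\varepsilon\sup_{h\in\Hy^L}\frac1m\sum_{i=1}^m\varepsilon_i\ell(h,x_i,y_i).
\]

\subsection{Related Work}

The closest results are \cite{SBR} and its predecessor \cite[Theorem 2]{BRS}. The latter bounds the generalization error of $\Hy^L_O$ by a multiple of $\sqrt{(nN+N^2)\log(L)/m}$, and the recent survey \cite{CMR} bases its account of this model on it. Both papers apply Maurer's vector contraction inequality \cite{Mau} to all $N$ output coordinates and then use Dudley's integral. We keep their way of estimating perturbations of the hidden layers, but apply contraction to just two scalar functions of the output.

Kouni and Panagakis \cite{KP} treat an unfolded ADMM network and obtain bounds that grow like $\sqrt L$. Shultzman et al.\ \cite{SARE} obtain bounds that need not grow with the depth, as well as estimation errors of order $1/m$. They constrain the $\ell_1$-norms of the rows of the weight matrices, use a coordinatewise loss and have no learned output dictionary, so their results do not cover \eqref{eq:dict}. We are not aware of an earlier lower bound for $\Hy_O^L$.

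Several of our ideas have precedents elsewhere. Representing angles by random hyperplanes is familiar from \cite{GW}, and Theorem~\ref{thm:chain} is a chain rule in the spirit of \cite{Mau2}. Storing labels in the digits of weights is the bit extraction method of \cite{BMM,BHLM}; see \cite{KS} for recurrent networks. That method uses expanding maps, whereas our layers are nonexpansive and all equal. We instead recover digits by minimizing a convex function. This recalls the analog-to-digital converter of Tank and Hopfield \cite{TH} and the exponentially long Lasso paths of Mairal and Yu \cite{MY}. Finally, linear convergence of ISTA with geometrically decreasing thresholds is known \cite{XZ,CLWY}. We include a short proof of the version we need.

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $e_k$ for standard basis vectors, $\one$ for the all-ones vector, $1\{\cdot\}$ for indicators, and $[m]=\{1,\dots,m\}$. Covering numbers $\mathcal N(T,d,u)$ have their centers in $T$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

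\section{Main Results}\label{sec:main}

\subsection{Upper bound on the generalization error}

Let $\alpha$ be the supremum of $\|I-\tau_lB_l(w)^\top B_l(w)\|$ over all layers and parameters. Put $Z_l=\tau_\infty B_\infty\sum_{k=0}^{l-1}\alpha^k$ and
\begin{align*}
Q_L&=D_\infty\tau_\infty\Bin\sum_{l=1}^L(1+2B_\infty Z_{l-1})\alpha^{L-l},\qquad\qquad
O_L=\tau_\infty\sqrt{n_\infty}\sum_{l=1}^L\alpha^{L-l},\\
M_L&=\sum_{l=1}^L\big(\lambda_\infty\sqrt{n_\infty}+B_\infty\Bin(1+B_\infty Z_{l-1})\big)\alpha^{L-l}.
\end{align*}
These are single-sample counterparts of the Lipschitz constants in \cite{SBR}. We further set
\[
(\Gamma_0,\Gamma_1,\Gamma_2)=\frac{U_\infty}{\Bout}\,(W_\infty Q_L,\ r_1M_L,\ r_2O_L),\qquad
\Psi(t)=\Big(\int_0^1\log(1+t/u)\,du\Big)^{1/2}.
\]
Integration gives $\Psi(t)^2=\log(1+t)+t\log(1+1/t)\le\log(e(1+t))$, so $\Psi$ is the function used in \cite{SBR}. Note that $\Psi(0)=0$.

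\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, every $h\in\Hy^L$ satisfies
\begin{equation}\label{eq:gen}
\Lt(h)\le\Le(h)+2\Rad(\ell\circ\Hy^L)+4\bar B\sqrt{\frac{2\log(4/\delta)}m}.
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:main}
\Rad(\ell\circ\Hy^L)\le C\Bout\left[\sqrt{\frac{\dout}m}+\sqrt{\frac{K_0}m}\,\Psi(\Gamma_0)+\sqrt{\frac Lm}\,\Psi(\Gamma_1)+\sqrt{\frac Lm}\,\Psi(\Gamma_2)\right].
\end{equation}
\end{theorem}

\begin{remark}
The bound in \cite{SBR} has the form of the last three terms, with the total number $K$ of weights in place of $K_0$. One can always take $K_0\le K$, and $\dout\le K$ whenever the output matrix is parameterized linearly. Hence we recover their rate in that case, while a dense output layer now costs $n_L$ instead of $Nn_L\log L$. Unlike \cite{SBR}, we do not track the absolute constant, and we require $\sigma$ to be the radial projection, which is the standard choice there and in \cite{BRS}.
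\end{remark}

In all dictionary examples we normalize $B_x=\Bout=1$ and take $y=Ax$, so that $\Bin=\|A\|$.

\begin{corollary}\label{cor:dict}
If $\tau\|A\|^2\le1$, then with probability at least $1-\delta$,
\[
\sup_{h\in\Hy_O^L}\mathrm{GE}(h)\le C\sqrt{\frac{nN\log(eL)+\log(1/\delta)}m}.
\]
\end{corollary}

\begin{proof}
Take $w=A\Phi$ with the spectral norm, $B_l(w)=w$ and $\mathcal U=O(N)$. Then $K_0=nN$, $\dout=N$, $D_\infty=U_\infty=1$, $W_\infty=B_\infty=\|A\|$ and $\alpha\le1$. Therefore $\Gamma_0\le\sum_{l=1}^L(2l-1)=L^2$ and $\Gamma_1=\Gamma_2=0$. The bound on $\Le-\Lt$ follows from \eqref{eq:gen} for the loss $-\ell$, which has the same Rademacher complexity.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $C\log N\le n\le N/C$ and $L\ge CN$. Let $A\in\R^{n\times N}$ be any matrix with orthonormal rows, and let $\tau=1$. Then there are $\lambda>0$ and a distribution of $x$ on the unit ball such that, for every $m$,
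\[
\E\sup_{h\in\Hy^L_O}\big(\Lt(h)-\Le(h)\big)\ge c\min\left\{1,\sqrt{\frac{nN\min\{n,\log(L/N)\}}m}\right\}.
\]
\end{theorem}

For such $n$ and $N^2\le L\le e^n$, the worst-case uniform generalization error is therefore of the exact order
\[
\min\Big\{1,\sqrt{nN\log(L)/m}\Big\}.
\]
At the cost of a constant, $N^2$ can be replaced by any fixed power of $N$ greater than one. We do not claim optimality for shallow networks, nor for the last two terms of \eqref{eq:main}.

\subsection{Faster rates for small training error}

\begin{theorem}\label{thm:fast}
Suppose that $U^\top U=I$ for all $U\in\mathcal U$, and put
\[
\Delta_m=\frac{K_0\log(1+6m\Gamma_0)+L\log(1+6m\Gamma_1)+L\log(1+6m\Gamma_2)+6N\log(3m)+\log(4/\delta)}m.
\]
With probability at least $1-\delta$, every $h\in\Hy^L$ satisfies
\[
\Lt(h)\le\Le(h)+4\sqrt{\bar B\,\Le(h)\Delta_m}+22\bar B\Delta_m.
\]
\end{theorem}

\subsection{Examples}

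\subsubsection{Overcomplete dictionaries}
Let $\Phi$ in \eqref{eq:dict} range over the $N\times N'$ matrices with $\|\Phi\|\le1$, where $N'\ge N$. The proof of Corollary~\ref{cor:dict} gives the rate $\sqrt{nN'\log(eL)/m}$, which does not involve $N$. The rate in \cite{SBR} is $\sqrt{NN'\log(eL)/m}$. Remark~\ref{rem:over} gives the corresponding lower bound.

\subsubsection{Convolutional layers with a dense output layer}
Suppose that the hidden layers have width $N$ and share a filter of length $k$, and that $U$ is a bounded $N\times N$ matrix. Fix the stepsizes and thresholds, assume $\alpha\le1$, and regard norm bounds as constants. Then $m\gtrsim k\log L+N$ samples suffice, compared with $(k+N^2)\log L$ in \cite{SBR}.

\subsubsection{Sparse signals and learned thresholds}
We now train both $\Phi\in O(N)$ and $(\lambda_l)\in(0,1]^L$ in \eqref{eq:dict}, with $\tau=\|A\|^{-2}$.

\begin{corollary}\label{cor:rip}
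Suppose that, for some $\Phi_0\in O(N)$, the vector $\Phi_0^\top x$ is almost surely $s$-sparse, and that
$\frac12\|z\|^2\le\|A\Phi_0z\|^2\le\frac32\|z\|^2$ for all $2s$-sparse $z$. Let $h_{\mathcal S}$ minimize the empirical risk up to an error of $1/m$. With probability at least $1-\delta$,
\[
\max\{\Lt(h_{\mathcal S}),\mathrm{GE}(h_{\mathcal S})\}\le C\left(e^{-c\tau L}+\frac{(nN+L)\log(eLNm)+\log(1/\delta)}m\right).
\]
\end{corollary}

A normalized Gaussian matrix with $n\asymp s\log(eN/s)$ rows satisfies the isometry condition with high probability, and has $\tau\asymp n/N$ \cite[Chapter 9]{FR}. With $L\asymp(N/n)\log m$, the bound is $sN/m$ up to logarithms, in place of $N/\sqrt m$.

\section{Rademacher Complexity and Random Half-Spaces}\label{sec:rad}

In this section $\Bout=1$. The general case follows by dividing $U$ and $x$ by $\Bout$.

\subsection{Standard tools}

Inequality \eqref{eq:gen} holds for any loss bounded in absolute value by $\bar B$ \cite[Theorem 26.5]{SB}. We need three further facts.

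\begin{itemize}
\item[(F1)] \emph{Contraction} \cite{Mau}. Let $\psi_i,a_i,b_i$ be bounded real functions on a set, with $|\psi_i(s)-\psi_i(s')|\le|a_i(s)-a_i(s')|+|b_i(s)-b_i(s')|$. Then
\[
\E\sup_s\sum_i\varepsilon_i\psi_i(s)\le2\,\E\sup_s\sum_i\varepsilon_ia_i(s)+2\,\E\sup_s\sum_i\varepsilon_ib_i(s).
\]
\item[(F2)] \emph{Dudley's integral and concentration} \cite[Theorems 8.1.3 and 5.2.16]{Ver}. Let $T\subset\R^m$ lie in the centered ball of radius $R$, and let $X=\sup_{t\in T}\ip\varepsilon t$. Then
\[
\E X\le C\int_0^R\sqrt{\log\mathcal N(T\cup\{0\},\|\cdot\|,u)}\,du,\qquad \|X-\E X\|_{\psi_2}\le CR.
\]
In particular, $\operatorname{Var}X\le CR^2$, and any $k$ such variables satisfy $\E\max_jX_j\le\max_j\E X_j+CR\sqrt{\log k}$.
\item[(F3)] \emph{Half-spaces} \cite[Theorem 8.3.18]{Ver}. Fix vectors $a_1,\dots,a_m$, a number $b$ and a subspace $V$ of dimension at most $d$, where $d\ge1$. The set $T=\{(1\{\ip v{a_i}>b\})_{i\le m}:v\in V\}$ has VC dimension at most $d+1$. Hence $\mathcal N(T,\|\cdot\|,u\sqrt m)\le(2/u)^{Cd}$ for $0<u\le1$.
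\end{itemize}

\subsection{Representing the loss}

Fix $x\in\R^N$ and a unit vector $\bar x$ with $x=\|x\|\bar x$. Let $\theta(v)\in[0,\pi]$ be the angle between $v$ and $\bar x$, with $\theta(0)=0$. Let $G=(g_0,g_1,g_2)$ be a standard Gaussian vector in $\R\times\R^N\times\R^N$. Define
\begin{align*}
\varphi^1(v)&=\frac{\arctan\|v\|}\pi,&\chi^1(v)&=1\{\ip{g_1}v>|g_0|\},\\
\varphi^2(v)&=\varphi^1(v)\frac{\theta(v)}\pi,&\chi^2(v)&=\chi^1(v)\,1\{\ip{g_2}v\ip{g_2}{\bar x}<0\}.
\end{align*}

\begin{lemma}\label{lem:rep}
For all $v,v'\in\R^N$,
\begin{equation}\label{eq:lip}
\big|\|\sigma(v)-x\|-\|\sigma(v')-x\|\big|\le6\pi\big(|\varphi^1(v)-\varphi^1(v')|+|\varphi^2(v)-\varphi^2(v')|\big).
\end{equation}
Moreover, for $k=1,2$,
\begin{equation}\label{eq:chi}
\E_G\chi^k(v)=\varphi^k(v),\qquad \E_G|\chi^k(v)-\chi^k(v')|\le3\|v-v'\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $a=\varphi^1(v)$, $b=\varphi^2(v)$ and $\rho=\|\sigma(v)\|=\min\{\tan(\pi a),1\}$, and use primes for $v'$. Then $|\rho-\rho'|\le2\pi|a-a'|$ and $\rho\le4a$. By the law of cosines, $\|\sigma(v)-x\|=\big|\rho e^{\mathrm i\theta}-\|x\|\big|$. The left side of \eqref{eq:lip} is thus at most
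\[
|\rho-\rho'|+\rho|\theta-\theta'|\le2\pi|a-a'|+4\big(|a\theta-a'\theta'|+\theta'|a-a'|\big)\le6\pi|a-a'|+4\pi|b-b'|.
\]

The event defining $\chi^1(v)$ corresponds to a planar wedge of opening angle $2\arctan\|v\|$, so it has probability $\varphi^1(v)$. A Gaussian hyperplane through the origin separates nonzero vectors $u,u'$ with probability
\begin{equation}\label{eq:angle}
\angle(u,u')/\pi\le\|u-u'\|/\|u\|.
\end{equation}
The inequality holds because $\|u-u'\|\ge\|u\|\sin\min\{\angle(u,u'),\pi/2\}$. Independence now gives $\E_G\chi^2(v)=\varphi^2(v)$.

Conditioning on $g_0>0$ and applying \eqref{eq:angle} to $(v,-1)$ and $(v',-1)$ yields $\E_G|\chi^1(v)-\chi^1(v')|\le2\|v-v'\|$. If the values of $\chi^1$ agree and those of $\chi^2$ differ, then $\chi^1(v)=\chi^1(v')=1$, so $v,v'\ne0$, and almost surely $g_2^\perp$ separates $v$ from $v'$. This has probability at most $\varphi^1(v)\|v-v'\|/\|v\|\le\|v-v'\|$.
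\end{proof}

\subsection{Bounding the contribution of the output layer}

For matrices $\bZ=(z_1|\dots|z_m)\in\R^{n_L\times m}$, whose columns are the last hidden states of the $m$ samples, put
\[
d(\bZ,\bZ')=U_\infty\|\bZ-\bZ'\|_F/\sqrt m.
\]
Fix $k\in\{1,2\}$, and let $\varphi_i,\chi_i$ be the functions $\varphi^k,\chi^k$ associated with $x_i$. By \eqref{eq:chi}, each $\varphi_i$ is $3$-Lipschitz. It takes values in $[0,1]$ and vanishes at $0$. Define
\[
X(\bZ,\bZ')=\sup_{U\in\mathcal U}\sum_{i=1}^m\varepsilon_i\big(\varphi_i(Uz_i)-\varphi_i(Uz_i')\big).
\]

\begin{lemma}\label{lem:local}
With $\eta=\min\{1,d(\bZ,\bZ')\}$, we have $\E X(\bZ,\bZ')\le C\eta^{1/6}\sqrt{\dout m}$.
\end{lemma}

\begin{proof}
We may assume that $\eta>0$ and, by continuity, that $\mathcal U$ is countable. Put
\[
f(U,G)=\big(\chi_i(Uz_i)-\chi_i(Uz'_i)\big)_{i\le m}\in\{-1,0,1\}^m.
\]
By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\E_G\|f(U,G)\|^2\le3\eta m$ for each $U$.

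Fix $G$. The indicators in $\chi_i(Uz_i)$ are
\[
1\{\ip{U^\top g_1}{z_i}>|g_0|\}\quad\text{and}\quad1\{\ip{U^\top g_2}{-\ip{g_2}{\bar x_i}z_i}>0\}.
\]
Hence $f(U,G)$ is formed, by entrywise products and one difference, from at most four binary vectors. As $U$ varies, each of these stays in a set of the type in (F3) with $d=\dout$. The operations are $1$-Lipschitz in each argument. Therefore every subset of $T_G=\{f(U,G):U\in\mathcal U\}\cup\{0\}$ has covering number at most $(2/u)^{C\dout}$ at radius $u\sqrt m$, for $0<u\le1$.

For $0<t\le1$, let $\Xi_G(t)\ge0$ be the maximum of $\ip\varepsilon f$ over $f\in T_G$ with $\|f\|\le t\sqrt m$. Since $\int_0^t\sqrt{\log(2/u)}\,du\le C\sqrt t$, fact (F2) gives
\begin{equation}\label{eq:Xi}
\E_\varepsilon\Xi_G(t)^2\le Ct\,\dout m.
\end{equation}
For each $U$, Markov's inequality shows that $\|f(U,G)\|>t\sqrt m$ has probability at most $3\eta/t^2$. Splitting according to this event and using Cauchy--Schwarz,
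\[
\sum_i\varepsilon_i\big(\varphi_i(Uz_i)-\varphi_i(Uz_i')\big)=\E_G\ip\varepsilon{f(U,G)}\le\E_G\Xi_G(t)+\frac{\sqrt{3\eta}}t\big(\E_G\Xi_G(1)^2\big)^{1/2}.
\]
The right side does not depend on $U$. By \eqref{eq:Xi} and Jensen's inequality, its expectation is at most $C(\sqrt t+\sqrt\eta/t)\sqrt{\dout m}$. Choose $t=\eta^{1/3}$.
\end{proof}

The factor $\eta^{1/6}$ allows us to chain over the hidden states while paying for the output layer only once.

\begin{theorem}\label{thm:chain}
For every bounded set $\mathcal Z\subset\R^{n_L\times m}$ and all $x_1,\dots,x_m\in\R^N$,
\[
\E\sup_{\bZ\in\mathcal Z,\,U\in\mathcal U}\sum_{i=1}^m\varepsilon_i\|\sigma(Uz_i)-x_i\|\le C\sqrt m\left(\sqrt{\dout}+\int_0^1\sqrt{\log\mathcal N(\mathcal Z,d,u)}\,du\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:lip} and (F1), it suffices to bound $\E\sup_{\bZ,U}\sum_i\varepsilon_i\varphi_i(Uz_i)$ for both choices of $k$. For $j\ge0$, let $\mathcal Z_j$ be a $2^{-j}$-net of $\mathcal Z$ of minimal size $N_j$. Put $\mathcal P_0=\mathcal Z_0\times\{0\}$. For $j\ge1$, let $\mathcal P_j$ consist of the pairs in $\mathcal Z_j\times\mathcal Z_{j-1}$ at distance at most $3\cdot2^{-j}$. Then $|\mathcal P_j|\le N_j^2$. Telescoping along nearest net points gives
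\[
\sup_{\bZ,U}\sum_i\varepsilon_i\varphi_i(Uz_i)\le\sum_{j\ge0}\ \max_{(\bZ,\bZ')\in\mathcal P_j}X(\bZ,\bZ').
\]
For a pair in $\mathcal P_j$, the vectors $(\varphi_i(Uz_i)-\varphi_i(Uz_i'))_i$ have norm at most $9\cdot2^{-j}\sqrt m$. By (F2) and Lemma~\ref{lem:local}, the $j$-th term has expectation at most
\[
C\sqrt m\,\big(2^{-j/6}\sqrt{\dout}+2^{-j}\sqrt{\log N_j}\big).
\]
Sum over $j$, using that $N_j\le\mathcal N(\mathcal Z,d,u)$ for $2^{-j-1}<u\le2^{-j}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Covering numbers and proof of Theorem~\ref{thm:main}}

The following estimate is essentially that of \cite{SBR}. We give the short proof to fix the constants.

\begin{lemma}\label{lem:cover}
For every $u>0$ there is a subset of $\mathcal W\times\mathcal T\times\Lambda$ with at most
\[
(1+6\Gamma_0/u)^{K_0}(1+6\Gamma_1/u)^L(1+6\Gamma_2/u)^L
\]
elements and the following property. For every choice of hidden parameters, some element of the subset produces states $z_L'$ with $U_\infty\|z_L(y)-z_L'(y)\|\le u\Bout$ for all $\|y\|\le\Bin$.
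\end{lemma}

\begin{proof}
From $\|z_l\|\le\alpha\|z_{l-1}\|+\tau_\infty B_\infty\Bin$ we get $\|z_l\|\le Z_l\Bin$. Consider two parameter choices, one marked by primes, and omit the index $l$ from $B_l,\tau_l,\lambda_l$. Since $|S_\mu(t)-S_{\mu'}(t')|\le|t-t'|+|\mu-\mu'|$,
\begin{align*}
\|z_l-z_l'\|\le{}&\alpha\|z_{l-1}-z'_{l-1}\|+\sqrt{n_\infty}\,|\tau\lambda-\tau'\lambda'|\\
&+Z_{l-1}\Bin\|\tau B^\top B-\tau'B'^\top B'\|+\Bin\|\tau B-\tau'B'\|.
\end{align*}
The last three differences are at most
\[
\lambda_\infty|\tau-\tau'|+\tau_\infty|\lambda-\lambda'|,\quad B_\infty^2|\tau-\tau'|+2\tau_\infty B_\infty\|B-B'\|,\quad B_\infty|\tau-\tau'|+\tau_\infty\|B-B'\|,
\]
respectively. Solving the recursion gives
\[
\|z_L-z_L'\|\le Q_L\|w-w'\|_*+M_L\max_l|\tau_l-\tau_l'|+O_L\max_l|\lambda_l-\lambda_l'|.
\]
A subset of a ball of radius $r$ in a $k$-dimensional normed space has a $t$-net of size at most $(1+2r/t)^k$ \cite[Proposition C.3]{FR}. Apply this to $\mathcal W$, $\mathcal T$ and $\Lambda$ so that each summand is at most $u\Bout/(3U_\infty)$.
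\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only \eqref{eq:main} remains. Rescale to $\Bout=1$, which leaves the $\Gamma_j$ unchanged. Apply Theorem~\ref{thm:chain} to the set of all matrices $(z_L(y_1)|\dots|z_L(y_m))$. By Lemma~\ref{lem:cover} and Jensen's inequality, the entropy integral is at most
\[
\sqrt{K_0}\,\Psi(6\Gamma_0)+\sqrt L\,\Psi(6\Gamma_1)+\sqrt L\,\Psi(6\Gamma_2).
\]
Finally, $\log(1+6t)\le6\log(1+t)$ implies $\Psi(6t)\le\sqrt6\,\Psi(t)$.
\end{proof}

\subsection{Bit extraction and proof of Theorem~\ref{thm:lower}}

We use the basic inequality for ISTA \cite[Lemma 2.3]{BT}. Let $F(z)=\frac12\|Mz-y\|^2+\lambda\|z\|_1$ and $\tau\|M\|^2\le1$, and put $z^+=S_{\tau\lambda}[z+\tau M^\top(y-Mz)]$. Then
\begin{equation}\label{eq:ista}
2\tau\big(F(z^+)-F(u)\big)\le\|z-u\|^2-\|z^+-u\|^2\qquad\text{for all }u.
\end{equation}
Taking $u=z$ shows that $F$ does not increase along the iterates. Summing \eqref{eq:ista} from $z_0=0$ therefore gives
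\begin{equation}\label{eq:rate}
F(z_L)-F(u)\le\|u\|^2/(2\tau L).
\end{equation}
After rotating $x$ and $\Phi$, we may assume that $A=(I_n\,|\,0)$.

\subsubsection{The construction}

Fix an integer $1\le q\le n/8$. With a small absolute constant $c_0$, put
\[
J=\lfloor c_0N\rfloor,\quad\kappa=\Big\lfloor \frac n4\Big\rfloor,\quad R=\Big\lfloor\frac N{2n}\Big\rfloor,\quad a=\frac2{\sqrt R},\quad\nu=\frac1q,\quad\gamma=\frac\nu{\sqrt n},\quad\zeta=10^{-4}\,64^{-q}.
\]
We may assume $n\ge16$, so $\gamma\le1/4$. Split $\R^n=\R^{n'}\times\R^q\times\R^{\kappa+1}\times\R^q$, where $n'\ge n/4$. Choose unit vectors $u_1,\dots,u_J\in\R^{n'}$ with
\[
|\ip{u_j}{u_{j'}}|\le\frac12\quad(j\ne j'),\qquad\Big\|\sum_ju_ju_j^\top\Big\|\le C(1+J/n).
\]
Normalized random sign vectors have both properties with positive probability. Indeed, the first fails with probability at most $J^2e^{-n'/8}\le1/4$ by Hoeffding's inequality, and the second with probability at most $1/4$ by \cite[Theorem 4.4.5]{Ver}.

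Let $\mathcal I=[J]\times[\kappa]\times[q]$. We encode a sign pattern $\beta\in\{\pm1\}^{\mathcal I}$ in the numbers
\[
w_{jk}=\sum_{p=1}^q8^{-p}\beta_{jkp}\in\Big[-\frac17,\frac17\Big].
\]
Let $\omega_j\in\R^{\kappa+1}$ be a unit vector whose first $\kappa$ entries are $w_{jk}/\sqrt\kappa$.

Let $D=\operatorname{diag}(2^{-1},\dots,2^{-q})$. Let $T$ be the $q\times q$ matrix with entries $\frac12$ on the diagonal, $1$ below it and $0$ above it. Then $\|D\one\|\le1$ and $\|DTe_p\|\le1$. If $S$ is the lower shift matrix, then $T^{-1}=2(I-S)(I+S)^{-1}$ and $S^q=0$, so $\|T^{-1}\|\le4q$.

Let $M_0$ be the matrix with the following $J+q$ pairs of columns:
\begin{align*}
\text{memory pair }j\in[J]:&\quad\big(u_j,\ 0,\ \pm\gamma\omega_j,\ \mp\gamma\zeta D\one\big),\\
\text{digit pair }p\in[q]:&\quad\big(0,\ e_p,\ 0,\ \pm\gamma\zeta16^{-p}DTe_p\big).
\end{align*}
Each pair has the form $(u,\pm v)$, where $u$ is a unit vector in the first two factors and $\|v\|\le2\gamma$. The cross terms cancel, so
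\begin{equation}\label{eq:block}
M_0M_0^\top=\operatorname{diag}\Big(2\sum_ju_ju_j^\top,\ \ 2I_q,\ \ 2\sum_{\text{pairs}}vv^\top\Big),\qquad\|M_0\|^2\le C(1+J/n).
\end{equation}
We have $a^2\le16n/N$. If $c_0$ and $n/N$ are below suitable absolute constants, it follows that $a\|M_0\|\le1$, $a\le\frac13$ and $2(J+q)\le N/2$. Put $E=(I-a^2M_0M_0^\top)^{1/2}$ and
\[
M=\big(M_0\ \big|\ \tfrac12E\ \big|\cdots\big|\ \tfrac12E\ \big|\ 0\big)\in\R^{n\times N},
\]
with $R$ copies of $\frac12E$. Then $a^2MM^\top=I_n$, and all columns of $M$ have norm at most $2$.

For $\iota=(j,k,r)\in\mathcal I$, define the input
\[
\hat y_\iota=\Big((1+\nu)u_j,\ \ \sum_{p\le r}(\nu+2^{p-r})e_p,\ \ \gamma\sqrt\kappa\,2^{-r}e_k,\ \ 0\Big).
\]
It does not depend on $\beta$, and $\|\hat y_\iota\|^2\le4+(1+2/\sqrt3)^2+\frac1{16}\le9$.

\subsubsection{Reading one bit}

Fix $\beta$ and $\iota=(j,k,r)$, and abbreviate $w=w_{jk}$ and $\beta_p=\beta_{jkp}$. Call memory pair $j$ and digit pairs $1,\dots,r$ \emph{active}, and number them $p=0,1,\dots,r$ in this order. If $z\in\R^N$ has entries $z_{p,+},z_{p,-}$ on pair $p$, write
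\[
t_p=z_{p,+}+z_{p,-},\qquad d_p=z_{p,+}-z_{p,-}.
\]
Let $z^\circ$ be the vector supported on the active pairs with
\[
t_0^\circ=1,\quad d^\circ_0=2^{-r}w,\qquad t^\circ_p=2^{p-r},\quad d_p^\circ=2^{p-r}\beta_p\quad(1\le p\le r).
\]
Its entries are nonnegative, $\|z^\circ\|^2\le2$, and $d_r^\circ=\beta_\iota$ is the bit we wish to read.

\begin{lemma}\label{lem:bit}
Let $F(z)=\frac12\|Mz-\hat y_\iota\|^2+\nu\|z\|_1$ and $\eta=2\gamma\zeta^2$. If $F(z)\le F(z^\circ)+\eta^2$, then $\|z-z^\circ\|\le1/100$.
\end{lemma}

\begin{proof}
\emph{Step 1: the residual.} Put $\rho=w\one-\sum_{p=1}^r8^{-p}\beta_pTe_p$. Then
\[
\xi:=\hat y_\iota-Mz^\circ=\Big(\nu u_j,\ \ \nu\sum_{p=1}^re_p,\ \ \gamma2^{-r}(\sqrt\kappa\,e_k-w\omega_j),\ \ \gamma\zeta2^{-r}D\rho\Big).
\]
The third block is orthogonal to $\omega_j$. The entries of $\rho$ are
\[
\rho_i=\tfrac12\,8^{-i}\beta_i+\sum_{l>i}8^{-l}\beta_l\quad(i\le r),\qquad\rho_i=\sum_{l>r}8^{-l}\beta_l\quad(i>r).
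\]
Thus $\|\rho\|_\infty\le\frac17$. For $1\le p\le r$ we have $\beta_p\rho_p\ge\frac5{14}8^{-p}$, and $|\rho_i|\le\frac178^{-p}$ for all $i>p$. Consequently,
\begin{equation}\label{eq:sign}
\beta_p\ip{DTe_p}{D\rho}=\beta_p\Big(\tfrac12\,4^{-p}\rho_p+\sum_{i>p}4^{-i}\rho_i\Big)\ge32^{-p}\Big(\frac5{28}-\frac1{21}\Big)>0.
\end{equation}

\emph{Step 2: correlations with the columns.} The two columns of active pair $p$ have inner products $\nu\pm g_p$ with $\xi$. By the orthogonality just noted and \eqref{eq:sign},
\begin{equation}\label{eq:g}
|g_p|\le\gamma^2\zeta^216^{-p}\le\nu\quad(0\le p\le r),\qquad g_p=\beta_p|g_p|\quad(1\le p\le r).
\end{equation}
The last two blocks of $\xi$ together have norm at most $\frac\gamma2\sqrt{\kappa+1}\le\frac\nu2$. Hence the inner product of $\xi$ with an inactive column of $M_0$ is at most $\frac\nu2+\gamma\nu\le\frac34\nu$ in absolute value.

By \eqref{eq:block}, $E$ is a symmetric block diagonal contraction. Its blocks correspond to the first factor, to each single coordinate of the second factor, and to the last two factors jointly. On each of these blocks $\xi$ has norm at most $\nu$, so $\|\frac12E\xi\|_\infty\le\frac\nu2$. Thus the bound $\frac34\nu$ holds for every inactive column of $M$.

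\emph{Step 3: growth of $F$.} Write $\Delta=z-z^\circ=\Delta_{\mathrm{act}}+\Delta_{\mathrm{in}}$, split into active and inactive coordinates. Put
\[
X=\|M\Delta_{\mathrm{act}}\|,\qquad Y=\|M\Delta\|,\qquad\mu=\|\Delta_{\mathrm{in}}\|_1,
\]
so that $X\le Y+2\mu$. With $\Delta t_p=t_p-t_p^\circ$ and $\Delta d_p=d_p-d_p^\circ$,
\begin{equation}\label{eq:act}
M\Delta_{\mathrm{act}}=\Big(\Delta t_0\,u_j,\ \ \sum_{p=1}^r\Delta t_p\,e_p,\ \ \gamma\,\Delta d_0\,\omega_j,\ \ \gamma\zeta D\Big[T\sum_{p=1}^r16^{-p}\Delta d_p\,e_p-\Delta d_0\one\Big]\Big).
\end{equation}
In particular, $\|(\Delta t_p)_{p=0}^r\|\le X$ and $|\Delta d_0|\le X/\gamma$. Now expand
\[
F(z)-F(z^\circ)=\tfrac12Y^2+\big[\nu\|z\|_1-\nu\|z^\circ\|_1-\ip\xi{M\Delta}\big].
\]
By Step 2, the inactive coordinates contribute at least $\nu\mu/4$ to the bracket. Put $s_p=|z_{p,+}|+|z_{p,-}|\ge\max\{t_p,|d_p|\}$. Active pair $p$ contributes $\nu(s_p-t_p)-g_p\Delta d_p$. For $p=0$ this is at least $-\gamma\zeta^2X$. For $p\ge1$, \eqref{eq:g} gives
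\[
g_p\Delta d_p=|g_p|(\beta_pd_p-t_p^\circ)\le|g_p|(s_p-t_p)+|g_p|\Delta t_p,
\]
so the contribution is at least $-|g_p|X$. In total, the active pairs contribute at least $-\eta X$. Since $\eta\le\nu/16$,
\[
F(z)-F(z^\circ)\ge\tfrac12Y^2+\tfrac14\nu\mu-\eta(Y+2\mu)\ge\tfrac14Y^2+\tfrac18\nu\mu-\eta^2.
\]

\emph{Step 4: conclusion.} The hypothesis now gives $Y\le3\eta$ and $\mu\le16\eta^2/\nu\le\eta$. Hence $X\le10\gamma\zeta^2$ and $|\Delta d_0|\le10\zeta^2$. The last block of \eqref{eq:act} yields
\[
\|(\Delta d_p)_{p=1}^r\|\le16^q\,\|T^{-1}\|\,\|D^{-1}\|\,(10\zeta+10\zeta^2)\le80q\,32^q\zeta\le0.004.
\]
Therefore $\|\Delta\|\le0.004+|\Delta d_0|+X+\mu\le1/100$.
\end{proof}

\begin{lemma}\label{lem:shatter}
There is an absolute constant $C_1>1$ such that the following holds for $L\ge C_1^qN$. Let $\tau=1$, $\lambda=a^2\nu/2$ and $y_\iota=a\hat y_\iota/2$. For every $\beta\in\{\pm1\}^{\mathcal I}$ there is $h_\beta\in\Hy_O^L$ with
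\[
\beta_\iota\ip{h_\beta(y_\iota)}{e_{n+r}}\ge\tfrac13\qquad\text{for all }\iota=(j,k,r)\in\mathcal I.
\]
\end{lemma}

\begin{proof}
The matrix $B=aM$ has orthonormal rows. Let $V\in\R^{N\times q}$ have the orthonormal columns $(e_{p,+}-e_{p,-})/\sqrt2$, one for each digit pair. Then $\|BV\|\le\|BV\|_F\le\zeta$. Hence $V'=(I-B^\top B)V$ has its columns in $\ker B$, satisfies $\|V'-V\|\le\zeta$, and has singular values in $[1-\zeta,1]$. Its polar factor $H$ has orthonormal columns in $\ker B$, and $\|H-V\|\le2\zeta$. Complete the rows of $B$, followed by those of $H^\top$, to a matrix $\Phi\in O(N)$. Then $A\Phi=B$. Set $h_\beta=h_\Phi$.

By homogeneity of soft thresholding, the hidden states on input $y_\iota$ are $z_l=\hat z_l/2$, where $\hat z_l$ are the ISTA iterates for the function $F$ of Lemma~\ref{lem:bit} with stepsize $a^2=\|M\|^{-2}$. By \eqref{eq:rate},
\[
F(\hat z_L)-F(z^\circ)\le\frac1{a^2L}\le\frac N{8nL}.
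\]
This is at most $\eta^2=4\zeta^4/(q^2n)$ once $L\ge q^2\zeta^{-4}N/32$, which holds for a suitable $C_1$. So $\|\hat z_L-z^\circ\|\le1/100$. In particular, $\|\hat z_L\|\le3/2$, and $\sigma$ does not change $\Phi z_L$. Finally,
\[
\beta_\iota\ip{h_\beta(y_\iota)}{e_{n+r}}=\tfrac12\beta_\iota\ip{He_r}{\hat z_L}\ge\tfrac12\Big(\frac1{\sqrt2}-\frac1{100}-3\zeta\Big)\ge\frac13.\qedhere
\]
\end{proof}

\subsubsection{From sign patterns to the generalization error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=\lfloor\min\{n/8,\ \log(L/N)/\log C_1\}\rfloor\ge1$. Then
\[
|\mathcal I|=J\kappa q\ge c\,nN\min\{n,\log(L/N)\}.
\]
Draw $\iota=(j,k,r)\in\mathcal I$ and $b\in\{\pm1\}$ uniformly and independently, and let $x=x_{\iota,b}=(y_\iota,0)+\frac b2e_{n+r}$. Then $\|x\|\le1$ and $Ax=y_\iota$. For $v=h_\beta(y_\iota)$ we have
\[
\|v-x_{\iota,-1}\|^2-\|v-x_{\iota,1}\|^2=2\ip v{e_{n+r}},
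\]
and both distances are at most $2$. By Lemma~\ref{lem:shatter}, we can therefore write
\[
\ell(h_\beta,x_{\iota,b},y_\iota)=\bar\ell_\iota(\beta)-b\,\ell'_\iota(\beta),\qquad\text{where }\beta_\iota\ell'_\iota(\beta)\ge\tfrac1{12}.
\]

Given the sample $(\iota_i,b_i)_{i\le m}$, put $\Sigma_\iota=\sum_{i:\,\iota_i=\iota}b_i$. Choose $\beta_\iota=\operatorname{sign}\Sigma_\iota$, breaking ties with independent fair coins. Conditionally on $(\iota_i)_{i\le m}$, the pattern $\beta$ is uniform, so it is independent of $(\iota_i)_{i\le m}$. The terms $\bar\ell_\iota(\beta)$ thus cancel in expectation, and
\[
\E\big(\Lt(h_\beta)-\Le(h_\beta)\big)=\frac1m\sum_\iota\E\big[\Sigma_\iota\ell'_\iota(\beta)\big]\ge\frac1{12m}\sum_\iota\E|\Sigma_\iota|.
\]
With $\mu=m/|\mathcal I|$ we have $\E\Sigma_\iota^2=\mu$ and $\E\Sigma_\iota^4\le\mu+3\mu^2$. H\"older's inequality gives
\[
\E|\Sigma_\iota|\ge\frac{(\E\Sigma_\iota^2)^{3/2}}{(\E\Sigma_\iota^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}.
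\]
The expected gap is thus at least $\frac1{12}(1+3\mu)^{-1/2}\ge\frac1{24}\min\{1,\sqrt{|\mathcal I|/m}\}$.
\end{proof}

\begin{remark}\label{rem:over}
For overcomplete dictionaries with $N'\ge N\ge2n$, carry out the construction in dimension $N'$ and keep the first $N$ rows of $\Phi$. This preserves $A\Phi$ and the output coordinates $n+1,\dots,n+q$. Hence Theorem~\ref{thm:lower} holds for this class, with $N'$ in place of $N$ in the conditions on $n$ and $L$ and in the bound.
\end{remark}

\subsection{Relative deviations and proof of the fast rates}

We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Let $\mathbb P$ be a distribution and $\hat{\mathbb P}$ the empirical measure of $m$ independent draws. Suppose that a class of sets cuts out at most $\Pi$ subsets from any $2m$ points. Then, with probability at least $1-\delta$, every set $\Omega$ in the class satisfies
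\begin{equation}\label{eq:vc}
\mathbb P(\Omega)-\hat{\mathbb P}(\Omega)\le2\sqrt{\mathbb P(\Omega)\,\frac{\log\Pi+\log(4/\delta)}m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take the net of Lemma~\ref{lem:cover} with $u=1/m$. First let $h$ have hidden parameters in this net and an arbitrary output matrix $U\in\mathcal U$. For $g\in\R^N$ and $t\ge0$, put
\[
\Omega_{h,g,t}=\{(x,y):|\ip g{h(y)-x}|>t\}.
\]
Since $U$ is an isometry, $\ip g{h(y)-x}=\ip{U^\top g}{\sigma(z_L(y))}-\ip gx$. For a fixed net point, each $\Omega_{h,g,t}$ is therefore a union of two half-spaces in the variable $(\sigma(z_L(y)),x)$, which has dimension at most $2N$. By Sauer's lemma, these sets cut out at most $(2m+1)^{4N+2}\le(3m)^{6N}$ subsets from $2m$ points. Multiplying by the size of the net and using \eqref{eq:vc}, we obtain with probability at least $1-\delta$ that
\[
\mathbb P(\Omega_{h,g,t})-\hat{\mathbb P}(\Omega_{h,g,t})\le2\sqrt{\Delta_m\mathbb P(\Omega_{h,g,t})}\qquad\text{for all such }h,g,t.
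\]

Now let $g$ be standard Gaussian. Put $p(t)=\E_g\mathbb P(\Omega_{h,g,t})$ and $c_g=\sqrt{2/\pi}$. The first and third absolute Gaussian moments give
\[
\int_0^\infty p(t)\,dt=c_g\Lt(h),\qquad\int_0^\infty t^2p(t)\,dt=\tfrac23c_g\,\E\,\ell(h,x,y)^3\le\tfrac23c_g\bar B^2\Lt(h).
\]
The first identity also holds with $\hat{\mathbb P}$ and $\Le$. By Jensen's inequality and Cauchy--Schwarz with the weight $1+t^2/\bar B^2$,
\[
c_g\big(\Lt(h)-\Le(h)\big)\le2\sqrt{\Delta_m}\int_0^\infty\sqrt{p(t)}\,dt\le2\sqrt{\Delta_m}\,\Big(\frac{\pi\bar B}2\Big)^{1/2}\Big(\frac53c_g\Lt(h)\Big)^{1/2}.
\]
Thus $\Lt-\Le\le4\sqrt{\bar B\Lt\Delta_m}$, which implies $\Lt\le\Le+4\sqrt{\bar B\Le\Delta_m}+16\bar B\Delta_m$.

For a general $h\in\Hy^L$, moving the hidden parameters to the net changes each of the two risks by at most $\Bout/m\le\bar B\Delta_m$. This adds at most $6\bar B\Delta_m$ to the bound.
\end{proof}

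\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Let $B=A\Phi_0$. By \cite[Theorems 6.13 and 4.25]{FR}, there are absolute constants $C_2,C_3$ such that, for all $z$ and all $s$-sparse $z^*$,
\begin{equation}\label{eq:nsp}
\|z-z^*\|\le\frac{C_2}{\sqrt s}\big(\|z\|_1-\|z^*\|_1\big)+C_3\|B(z-z^*)\|.
\end{equation}
We may assume $C_3^2\ge C_2$. Put
\[
\eta_l=(1+\tau/C_3^2)^{-l/2},\qquad\mu_l=\eta_l/C_3^2,\qquad\lambda_l=C_2\mu_l/\sqrt s\in(0,1].
\]
Run the network with dictionary $\Phi_0$ and these thresholds on $y=Bz^*$, where $z^*=\Phi_0^\top x$. We claim that $\rho_l=\|z_l-z^*\|\le\eta_l$. This holds for $l=0$.

Let $F_l(z)=\frac12\|Bz-y\|^2+\lambda_l\|z\|_1$ and $Y=\|B(z_l-z^*)\|$. By \eqref{eq:nsp},
\[
F_l(z_l)-F_l(z^*)\ge\tfrac12Y^2+\mu_l(\rho_l-C_3Y)\ge\mu_l\rho_l-\tfrac12C_3^2\mu_l^2.
\]
Together with \eqref{eq:ista} and the induction hypothesis, this gives
\[
\rho_l^2+2\tau\mu_l\rho_l\le\eta_{l-1}^2+\tau C_3^2\mu_l^2=\eta_l^2+2\tau\mu_l\eta_l,
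\]
which proves the claim.

The isometry condition implies $\tau\le2$, so $\eta_L\le e^{-c\tau L}$. Since $\sigma$ is $1$-Lipschitz and fixes $x$, this network has loss at most $e^{-c\tau L}$ almost surely. Hence $\Le(h_{\mathcal S})\le e^{-c\tau L}+1/m$.

With the parameterization in the proof of Corollary~\ref{cor:dict}, we have $K_0=nN$, $\Gamma_0\le L^2$, $\Gamma_1=0$ and $\Gamma_2\le2L\sqrt N$. Theorem~\ref{thm:fast} gives $\Lt(h_{\mathcal S})\le2\Le(h_{\mathcal S})+26\bar B\Delta_m$ with $\bar B=2$. As $\mathrm{GE}\le\max\{\Lt,\Le\}$, both assertions follow.
\end{proof}

\end{document}
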